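# An entropy constraint in the vanishing-delay limit of typical finite-valued neutral differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit, as the delay $\tau=1/K$ tends to zero, of optimization problems governed by $\dot x(t)-A(t)\dot x(t-\tau)\in F(x(t),x(t-\tau),t)$, where $F$ has finitely many distinct bounded Lipschitz branches. We assume that $A(t)$ has no eigenvalue on the unit circle, that the initial velocity is nonzero, and that switching can robustly keep the velocity bounded. For almost every continuous $A$, in the sense of prevalence, we identify all limits of trajectories bounded in $W^{1,2}$. They come from exactly those relaxed switching laws whose accumulated entropy dominates, at all times, the accumulated logarithm of the unstable determinant of $A$. The limit set need not be the solution set of any differential inclusion. For coercive costs and a slowly vanishing endpoint tolerance, the optimal values converge if the limit problem is feasible. If $F$ depends only on $t$, the results also hold for almost every smooth $A$, and for Euler approximations with $N_K$ steps per delay when $N_K/\log K\to\infty$.

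*Keywords:* Neutral functional differential inclusions; Vanishing delay; Entropy; Relaxation; Discrete approximations

## 1. Introduction

Fix $K\in\mathbb N$, put $\tau=1/K$, and let $F:\mathbb R^{2n}\times[0,1]\rightrightarrows\mathbb R^n$. We denote by $(P_K)$ the problem

$$\text{minimize }\ J_K[x]=\varphi(x(1))+\int_0^1 f\big(x(t),x(t-\tau),\dot x(t),\dot x(t-\tau),t\big)\,dt \tag{1.1}$$

over the absolutely continuous solutions, called trajectories, of

$$\begin{cases}\dot x(t)-A(t)\dot x(t-\tau)\in F(x(t),x(t-\tau),t), & \text{a.e. } t\in[0,1],\\ x(t)=c(t), & t\in[-\tau,0],\end{cases}\tag{1.2}$$

that satisfy $x(1)\in\Omega+\eta_K\mathbb B$. Here $\Omega$ is closed, $\mathbb B$ is the closed unit ball, and $\eta_K\to0$.

Wang [14], following Mordukhovich and Wang [9], studied Euler approximations of such problems for a fixed delay. In [14] the matrix $A(t)$ is merely continuous and is not assumed small, and the estimates contain a factor of order $(\max|A|)^{1/\tau}$. We ask what remains of $(P_K)$ as $\tau\to0$ when $A$ is unstable, so that this growth really occurs.

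Putting $\tau=0$ and convexifying suggests $(\mathrm{Id}-A)\dot x\in\operatorname{co}F$. When $F$ is finite, the typical answer is different. Let

$$\Lambda(t)=\sum_j\log\max\{1,|\lambda_j(t)|\},$$

where the $\lambda_j(t)$ are the eigenvalues of $A(t)$. A limit control assigns to each $t$ a stationary law $\nu_t$ for the sequence of branches of $F$ selected at the times $\dots,t-\tau,t,t+\tau,\dots$. Under (A1)–(A4) below, and for almost every $A$, we prove that such a control arises from trajectories bounded in $W^{1,2}$ if and only if

$$\int_0^t\mathcal H(\nu_s)\,ds\ \ge\ \int_0^t\Lambda(s)\,ds\qquad\text{for all }t\in[0,1],\tag{1.3}$$

where $\mathcal H$ is the entropy rate. A surplus of entropy can be stored and spent later. Thus the limit has a memory although the delay has disappeared.

For non-neutral systems, continuity of optimal solutions with respect to the delay is studied in [2]. Describing fast dynamics by occupational measures is standard in singular perturbations [6]. The number $\Lambda$ is the threshold in the data-rate theorem [10], and the scalar case with constant $A$ is related to digit frequencies in non-integer bases [1]. Cumulative constraints like (1.3) govern random energy models and inhomogeneous branching random walks [3,8].

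The closest earlier result to our key step is that of Peres, Simon and Solomyak [11]. They prove absolute continuity for scalar iterated function systems with multiplicative noise of fixed size, when the entropy exceeds the absolute value of the Lyapunov exponent. Step 1 in Section 2 adapts their second-moment argument. We need more: a *prescribed* initial point must be covered with probability tending to one, under matrix noise whose size vanishes. Steps 2–5 prove this.

Our hypotheses are as follows.

- **(A1)** $F=\{g_1,\dots,g_m\}$ with $m\ge2$. The functions $g_i(x,y,t)$ are bounded, continuous, and Lipschitz in $(x,y)$ uniformly in $t$. Their values are pairwise distinct at every point.
- **(A2)** $c\in C^1[-1,0]$ and $\dot c(0)\ne0$.
- **(A3)** $A$ is continuous, and no $A(t)$ has an eigenvalue of modulus one.
- **(A4)** There are a bounded open set $U\ni\dot c(0)$ and $\delta>0$ such that, for every $v\in U$ and every $(x,y,t)$, some $i$ satisfies $A(t)v+g_i(x,y,t)+\delta\mathbb B\subset U$.

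Conditions (A3) and (A4) define an open set of functions $A$. We say that a statement holds for *almost every* $A\in C^r$ if there is a compactly supported random element $W$ of $C^r$ such that, for each fixed $A^0\in C^r$, the statement holds for $A^0+W$ with probability one. This is the idea of prevalence [7]. Such a statement holds on a dense set.

Let $I=\{1,\dots,m\}$ and $\Sigma=I^{\mathbb Z}$, and let $\vartheta$ be the left shift. Finite words are extended periodically, and probability measures are metrized by the Kantorovich distance. We use two standard facts. First, on invariant measures the Kolmogorov–Sinai entropy $\mathcal H$ is upper semicontinuous and affine [13, Ch. 8], so it commutes with averaging. Second, for every invariant $\mu$,

$$\lim_{r\downarrow0}\limsup_{L\to\infty}\frac1L\log\#\Big\{w\in I^L:\operatorname{dist}\Big(\frac1L\sum_{k=1}^L\delta_{\vartheta^kw},\mu\Big)<r\Big\}=\mathcal H(\mu),\tag{1.4}$$

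and the same holds with $\liminf$ [4, Ch. IX].

Let $\mathcal P$ be the space of probability measures on $[0,1]\times\Sigma$. Let $\mathcal M\subset\mathcal P$ consist of the measures $\nu=dt\,\nu_t$ with every $\nu_t$ invariant, and let $\mathcal M_A\subset\mathcal M$ consist of those satisfying (1.3). Both sets are compact and convex. For $\nu\in\mathcal M$, let $x^\nu$ be the solution of

$$(\mathrm{Id}-A(t))\dot x=\sum_{i}\nu_t\{\omega_0=i\}\,g_i(x,x,t),\qquad x(0)=c(0).\tag{1.5}$$

By (A3), the recursion $v_k=A(t)v_{k-1}+g_{\omega_k}(x,x,t)$, $k\in\mathbb Z$, has exactly one bounded solution. Its value at $k=0$ is a continuous function $V(x,t,\omega)$. We put $V^\nu(t,\omega)=V(x^\nu(t),t,\omega)$.

Finally, the Euler scheme with step $h=\tau/N$ is

$$x_{j+1}-x_j-A(jh)(x_{j+1-N}-x_{j-N})\in hF(x_j,x_{j-N},jh),\qquad 0\le j<KN,\tag{1.6}$$

with $x_j=c(jh)$ for $j\le0$. The piecewise linear extensions of its solutions are called discrete trajectories. The scheme in [14] agrees with (1.6) for constant $A$. For variable $A$ it discretizes $\frac d{dt}[x(t)-A(t)x(t-\tau)]$ instead, which is why we use (1.6).

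## 2. Bounded solutions of the velocity recursion

Along a progression of step $\tau$, the velocities in (1.2) obey a linear recursion. This section treats that recursion under a very small random perturbation, assuming (A1)–(A4).

Fix a continuous $x:[0,1]\to\mathbb R^n$ and put $\bar g_i(t)=g_i(x(t),x(t),t)$. For each $K$ in an infinite set, let deterministic data $\bar A_k$, $g_{k,i}$, $v_0$ be given with

$$\max_{1\le k\le K}|\bar A_k-A(k/K)|\to0,\qquad \max_{k,i}|g_{k,i}-\bar g_i(k/K)|\to0,\qquad v_0\to\dot c(0).\tag{2.1}$$

Put $\sigma=\sigma_K=\exp(-K^{1/5})$. Let $Z_1,\dots,Z_K$ be independent and uniform in the Frobenius unit ball of $n\times n$ matrices. For $w\in I^K$ define

$$v_k=A_kv_{k-1}+g_{k,w_k},\qquad A_k=\bar A_k+\sigma Z_k,\qquad L_w=\frac1K\sum_{k=1}^K\delta_{(k/K,\,\vartheta^kw)}\in\mathcal P.\tag{2.2}$$

Let $E(O,R)$ be the event that some $w$ satisfies $L_w\in O$ and $\max_k|v_k|\le R$.

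**Theorem 2.1.**

(i) *Every $\nu\in\mathcal P\setminus\mathcal M_A$ has a neighborhood $O$ such that $\mathbb P(E(O,2K))\to0$.*

(ii) *There is $R_0\in\mathbb N$ such that $\mathbb P(E(O,R_0))\to1$ for every open set $O$ that meets $\mathcal M_A$.*

*The neighborhoods in* (i) *and the number $R_0$ do not depend on $x$ or on the data in* (2.1).

Throughout, $K$ is large. The letters $C$ and $\kappa$ denote positive constants independent of $K$, and $|\cdot|$ also denotes Lebesgue measure.

Let $d$ be the number of eigenvalues of $A(t)$ outside the unit circle. The stable and unstable subspaces depend continuously on $t$. Choosing continuous frames orthonormal for Lyapunov inner products, we get a continuous invertible $\Theta(t)$ and $\lambda<1$ with

$$\Theta A\Theta^{-1}=\operatorname{diag}(M,M'),\qquad |M^{-1}|<\lambda,\quad |M'|<\lambda,\quad |\det M|=e^{\Lambda}.$$

Let $Q(t)$ consist of the first $d$ rows of $\Theta(t)$, so that $QA=MQ$.

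**Lemma 2.2.** *Suppose $\max_k|A_k-A(k/K)|\to0$. There are matrices $Q_k$ depending only on $A_{k+1},\dots,A_K$, and $M_k$ depending only on $A_k,\dots,A_K$, such that*

$$Q_kA_k=M_kQ_{k-1},\qquad Q_k=Q(k/K)+o(1),\qquad M_k=M(k/K)+o(1)$$

*uniformly in $k$. Every solution of the recursion in* (2.2) *satisfies*

$$|v_k|\le C\big(1+\lambda^{K-k}|Q_Kv_K|\big).\tag{2.3}$$

**Proof.** Let $A_k^{ij}$ be the blocks of $\Theta(\frac kK)A_k\Theta(\frac{k-1}K)^{-1}$. They differ from those of $\operatorname{diag}(M,M')(k/K)$ by at most $\varepsilon_K\to0$. Starting from $\Gamma_K=0$, set

$$M_k=A_k^{11}+\Gamma_kA_k^{21},\qquad \Gamma_{k-1}=M_k^{-1}(A_k^{12}+\Gamma_kA_k^{22}),\qquad Q_k=(\mathrm{Id}\ \ \Gamma_k)\,\Theta(k/K).$$

Backward induction gives $|M_k^{-1}|\le\lambda$ and $|\Gamma_k|\le\varepsilon_K/(1-\lambda)$. The identity $Q_kA_k=M_kQ_{k-1}$ follows by multiplication.

The vectors $y_k=Q_kv_k$ satisfy $y_k=M_ky_{k-1}+Q_kg_{k,w_k}$, so $|y_k|\le C+\lambda^{K-k}|y_K|$. The last $n-d$ coordinates $z_k$ of $\Theta(k/K)v_k$ satisfy $|z_k|\le\lambda|z_{k-1}|+C(1+|y_{k-1}|)$. These two bounds give (2.3). $\square$

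Put $k_0=\lceil K^{1/2}\rceil$.

**Lemma 2.3.** *We have $\Lambda(t)<\log m$ for all $t$. If an open set $O$ meets $\mathcal M_A$, there are $\varepsilon>0$ and nonempty sets $\mathcal C$ of words on the positions $k_0+1,\dots,K$ with the following properties.*

(a) *$L_w\in O$ whenever $w\in I^K$ ends with a word of $\mathcal C$.*

(b) *The proportion of words in $\mathcal C$ with any prescribed first $k$ letters is at most $C\exp\big(-K\int_0^{k/K}\Lambda-2\varepsilon k\big)$.*

**Proof.** If $d=0$, then $\Lambda=0$. Otherwise, by (A4), the bounded open set $Q(t)U$ is covered by $m$ translates of $M(t)^{-1}G'$, where $G'$ is a compact subset of $Q(t)U$. Since $|G'|<|Q(t)U|$, we get $e^{\Lambda(t)}<m$.

Take $\nu\in O\cap\mathcal M_A$ and mix each $\nu_t$ with a small fixed proportion of the uniform Bernoulli measure. This keeps $\nu\in O$ and gives $\int_0^t(\mathcal H(\nu_s)-\Lambda)\,ds\ge4\varepsilon t$ for some $\varepsilon>0$. Next replace $\nu_t$ by its averages over a fine partition of $[0,1]$. The entropy integrals at the nodes do not change, and $\Lambda$ is continuous. Hence $\nu\in O$ still, and the inequality holds for all $t$ with $3\varepsilon$.

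Fix a large $L$. For each of the finitely many values $\mu$ of $\nu_t$, formula (1.4) supplies at least $e^{L(\mathcal H(\mu)-\varepsilon)}$ words of length $L$ whose empirical measures are as close to $\mu$ as we wish. Cut the positions after $k_0$ into blocks of length $L$, numbered $l=0,1,\dots$. In block $l$ allow the words chosen for $\nu_{lL/K}$, and fill the incomplete last block with the letter $1$. The resulting product set satisfies (a) and (b). $\square$

**Proof of Theorem 2.1.** All limit points of the measures $L_w$ as $K\to\infty$ lie in $\mathcal M$. This proves (i) for $\nu\notin\mathcal M$. If $d=0$, then $\mathcal M_A=\mathcal M$, and (ii) follows from (2.3) and Lemma 2.3. So assume $d\ge1$.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $Z_{k+1},\dots,Z_K$. Then $Q_k$ is $\mathcal F_k$-measurable and $M_k$ is $\mathcal F_{k-1}$-measurable. Define

$$T_{k,i}\,y=M_ky+Q_kg_{k,i},\qquad S_{k,i}=T_{k,i}^{-1}.$$

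For a word $w$ on the positions $k+1,\dots,l$, write the forward composition as $T_wy=\Phi y+b_w$, and put $S_w=T_w^{-1}$. The matrix $\Phi=M_l\cdots M_{k+1}$ does not depend on the letters. If $w,w'$ first differ at a position $j<l$, then

$$b_w-b_{w'}=M_l\cdots M_{j+2}\,Q_{j+1}A_{j+1}(g_{j,w_j}-g_{j,w'_j})+\xi,\tag{2.4}$$

where $\xi$ and $M_l\cdots M_{j+2}$ are $\mathcal F_{j+1}$-measurable.

Let $e$ be $v_0$ or a difference $g_{j,i}-g_{j,i'}$ with $i\ne i'$. Then $\kappa\le|e|\le C$, so $Z\mapsto Q_kZe$ is onto $\mathbb R^d$ with singular values in $[\kappa,C]$. This gives the only property of the noise that we need:

**(N)** Given $\mathcal F_k$, the vector $Q_kA_ke$ has a density supported in a ball of radius $C\sigma$. This density is at most $C\sigma^{-d}$, and it is at least $\kappa\sigma^{-d}$ on some ball of radius $\kappa\sigma$.

*Proof of* (i). Let $\nu\in\mathcal M\setminus\mathcal M_A$. Choose $t$ and $\varepsilon>0$ with $\int_0^t\mathcal H(\nu_s)\,ds<\int_0^t\Lambda-2\varepsilon$, and put $k=\lfloor tK\rfloor$. If $O$ is small and $L_w\in O$, the empirical measure of $w_1\dots w_k$ is close to $t^{-1}\int_0^t\nu_s\,ds$. By (1.4), there are at most $\exp\big(K(\int_0^t\Lambda-\varepsilon)\big)$ such prefixes.

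For each prefix, $Q_kv_k$ equals $M_k\cdots M_2Q_1A_1v_0$ plus an $\mathcal F_1$-measurable vector. By (N),

$$\mathbb P(|v_k|\le2K)\le CK^d\sigma^{-d}\exp\Big(-K\int_0^t\Lambda+o(K)\Big).$$

Summing over the prefixes proves (i).

*Proof of* (ii). Put $G=Q(0)U$. Choose a closed ball $B\supset G$ centered at $0$ so large that $S_{k,i}B\subset B$ for all $k,i$. With $\mathcal C$ from Lemma 2.3, define

$$Y_{k_0}=\bigcup_{w\in\mathcal C}S_wB,\qquad Y_{k-1}=\bigcup_{i\in I}S_{k,i}Y_k\quad(k\le k_0).$$

Each $Y_k$ is an $\mathcal F_k$-measurable compact subset of $B$. By (2.3), it suffices to show that, for some first letter, $Q_1v_1\in Y_1$ with probability tending to one.

*Step 1: a first lower bound on the measure.* Let $D=\prod_{k_0<l\le K}|\det M_l|$. The function

$$\rho=\frac{D}{|B|\,\#\mathcal C}\sum_{w\in\mathcal C}1_{S_wB}$$

is a probability density on $Y_{k_0}$, and

$$\int\rho^2\le\frac{C}{(\#\mathcal C)^2}\sum_{w,w'}D\,1\{b_w-b_{w'}\in2B\}.$$

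Suppose that the longest common prefix of $w,w'$ has length $k$, and put $j=k_0+k+1$. For every realization,

$$D\le C\exp\Big(K\int_0^{k/K}\Lambda+\varepsilon k\Big)\prod_{l\ge j+2}|\det M_l|.$$

By (2.4) and (N), the corresponding summand has expectation at most $C\sigma^{-d}\exp\big(K\int_0^{k/K}\Lambda+\varepsilon k\big)$. For $j\ge K$ this bound is immediate. Lemma 2.3(b) now gives $\mathbb E\int\rho^2\le C\sigma^{-d}\sum_ke^{-\varepsilon k}$. Since $|Y_{k_0}|\ge1/\int\rho^2$, we obtain

$$\mathbb P\big(|Y_{k_0}|<\sigma^{d+1}\big)\le C\sigma.\tag{2.5}$$

*Step 2: spreading.* Uniformly for $k\le k_0$ and on bounded sets, $T_{k,i}$ converges to $T^0_iy=M(0)y+Q(0)\bar g_i(0)$. By (A4), there is $\delta'>0$ such that

$$\text{each }y\in G\text{ has some }i\text{ with }T_{k,i}\,y+\delta'\mathbb B\subset G\qquad(k\le k_0),\tag{2.6}$$

and the same holds for the maps $T_i^0$. Put $\ell=\lceil K^{1/4}\rceil$, so that $\lambda^\ell=o(\sigma^2)$. We claim the following, for indices not exceeding $k_0$.

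(a) $|Y_k|\ge\kappa|Y_l|$ whenever $k\le l$.

(b) For every ball $\Delta\subset G$ of radius at least $\sigma^2$,
$$|\Delta\cap Y_k|\ge\kappa|Y_{k+\ell}|\,|\Delta|,\qquad |\Delta\setminus Y_k|\le C|G\setminus Y_{k+\ell}|\,|\Delta|.$$

(c) If $|Y_{k+\ell}|\ge\theta$, there is an $\mathcal F_k$-measurable set $Y'\subset Y_k$ with $|Y'|\ge\kappa\theta$ and $|Y'\cap\Delta|\le C\theta|\Delta|$ for all balls $\Delta$ of radius at least $\sigma^2$.

Consider the cells $S_wB$, where $w$ occupies the positions $k+1,\dots,l$. They are translates of one ellipsoid, and they cover $G$ by (2.6). Select a maximal disjoint subfamily, proceeding in lexicographic order. The concentric triples of the selected cells cover $G$. The set $Y_k$ fills at least the proportion $|Y_l|/|B|$ of each cell. This proves (a).

For $l=k+\ell$ the cells have diameter $o(\sigma^2)$, and the same argument inside $\Delta$ proves the first inequality in (b). For (c), cut from $Y_{k+\ell}$ by a half-space a subset of measure exactly $\theta$. Let $Y'$ be the union of its images in the selected cells.

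For the second inequality in (b), note that each $y\in\Delta$ has a word $w$ with $y+\Phi^{-1}\delta'\mathbb B\subset S_wG$. The part of this ellipsoid outside $Y_k$ has measure at most $|G\setminus Y_{k+\ell}|/|\det\Phi|$. By a maximal packing of half-size ellipsoids, at most $C|\Delta||\det\Phi|$ of these ellipsoids cover $\Delta$. This proves the claim.

*Step 3: growth to a fixed measure.* By Lemma 2.3, $|\det M_k|\le D_0$ for some constant $D_0<m$. Fix $q$ with $\kappa m^qD_0^{-q-1}\ge4$, where $\kappa$ comes from (c).

Suppose $|Y_{k+\ell}|\ge\theta$ and take $Y'$ from (c). Consider the $m^q$ words on the positions $k-q,\dots,k$ whose last letter is $1$. For distinct such words, (2.4), (N) and (c) give

$$\mathbb E\big[\,|(Y'-b_w)\cap(Y'-b_{w'})|\ \big|\ \mathcal F_k\big]\le C\theta|Y'|.$$

By Bonferroni's and Markov's inequalities, $\big|\bigcup_w(Y'-b_w)\big|\ge m^q|Y'|/2$ with conditional probability at least $1-C\theta$. Since $S_wY'=\Phi^{-1}(Y'-b_w)$, in that case

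$$|Y_{k-q-1}|\ge2\theta.$$

Start from (2.5) and repeat this doubling until a fixed level $\theta$ is reached. The failure probabilities form a geometric series with sum at most $C\theta$. There are $O(K^{1/5})$ rounds, and together they use $O(K^{9/20})=o(k_0)$ positions. Combining this with (a), we obtain for every fixed $\theta>0$

$$\mathbb P(\mathcal E_\theta)\ge1-C\theta-o(1),\qquad\text{where }\ \mathcal E_\theta=\Big\{\min_{k\le k_0/2}|Y_k|\ge\theta\Big\}.\tag{2.7}$$

*Step 4: growth to almost full measure.* We prove that

$$\mathbb E\,|G\setminus Y_{\ell+1}|\to0.\tag{2.8}$$

Let $S_i^0=(T_i^0)^{-1}$. The open sets $S_i^0G$ cover $G$, and they cannot be pairwise disjoint. Otherwise every connected subset of $G$ would be the image of another one under a $\lambda$-contraction, and the supremum of their diameters would be zero.

Hence there are $y$ and $i\ne j$ with $T^0_iy,\,T^0_jy\in G$. Choose $j'$ with $T^0_{j'}T^0_jy\in G$. By (2.6), there are arbitrarily long words $u$ with $u_1=i$ and $y\in S_u^0B$. Fix one, of length at least two, so long that

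$$T^0_{j'}T^0_jS^0_uB\ \text{ is a compact subset of }G.\tag{2.9}$$

Put $k=\ell+1$. Fix $p\in\mathbb N$, a point $z\in B$, and a word $w$, independent of $K$, that ends with $p$ copies of $u$. Place $w$ at the positions after $k$. Follow $z$ backward from the end of $w$ by $z_{l-1}=S_{l,w_l}z_l$. Then $z_l$ is $\mathcal F_l$-measurable and $z_k=S_wz$.

If a copy of $u$ begins at position $l-1$, define

$$z_l'=T_{l,j'}T_{l-1,j}z_{l-2}=z_l+Q_lA_l(g_{l-1,j}-g_{l-1,i})+Q_l(g_{l,j'}-g_{l,u_2}).$$

By (2.9), this point stays in a fixed compact subset of $G$. By (N) and (b), the event

$$H_l=\{z_l'\notin Y_l,\ |Y_{l+\ell}|\ge\theta\}\in\mathcal F_{l-1}$$

satisfies $\mathbb P(H_l\mid\mathcal F_l)\le1-\kappa\theta$, with $\kappa$ independent of $w$ and $p$.

If $z'_l\in Y_l$, then $z_{l-2}\in Y_{l-2}$, and therefore $z_k\in Y_k$. So on $\mathcal E_\theta$ the relation $S_wz\notin Y_k$ forces all $p$ events $H_l$. Successive conditioning bounds the probability of this by $(1-\kappa\theta)^p$. Integrating over $z\in B$ and using $S_w\to S_w^0$, we get

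$$\mathbb E\big[\,|S_w^0B\setminus Y_k|\,1_{\mathcal E_\theta}\big]\le(1-\kappa\theta)^p|S^0_wB|+o(1).\tag{2.10}$$

Every open set $G'\subset G$ contains finitely many disjoint cells $S_w^0B$, with $w$ ending in $u^p$, of total measure at least $\kappa_p|G'|$. Here $\kappa_p>0$ does not depend on $G'$. To see this, take a compact subset of $G'$ with half its measure. Select a maximal disjoint family among the cells of one large depth that meet this subset, and append $u^p$ to their words.

Repeating the construction in the remaining open set, we cover $G$, up to arbitrarily small measure, by finitely many disjoint cells of this kind. Thus (2.7) and (2.10) give

$$\limsup_K\mathbb E\,|G\setminus Y_k|\le C\theta+(1-\kappa\theta)^p|G|.$$

Letting $p\to\infty$ and then $\theta\to0$ proves (2.8).

*Step 5: the prescribed initial point.* Choose $i$ with $A(0)\dot c(0)+\bar g_i(0)\in U$, and use it as the first letter. Given $\mathcal F_1$, the vector $Q_1v_1$ has density at most $C\sigma^{-d}$, supported in a ball of radius $C\sigma$ contained in $G$. By (b) and (2.8),

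$$\mathbb P(Q_1v_1\notin Y_1)\le C\,\mathbb E\,|G\setminus Y_{\ell+1}|\to0.$$

This completes the proof. $\square$

## 3. Convergence of trajectories

We now pass from one progression to the whole inclusion. Let $x$ be continuous on $[0,1]$ with $x(0)=c(0)$, and extend it by $c$ to negative times. For $s\in[0,1)$ and $w\in I^K$, put $t_k=(k-1+s)/K$ and define $v_k=v_k(x,s,w)$ by

$$v_0=\dot c(t_0),\qquad v_k=A(t_k)v_{k-1}+g_{w_k}\big(x(t_k),x(t_{k-1}),t_k\big).\tag{3.1}$$

By (A1), there is $C_1$, depending on $A$ and $F$, such that

$$|v_k(x,s,w)-v_k(x',s,w)|\le C_1^K\max_{t\le t_k}|x(t)-x'(t)|.\tag{3.2}$$

An absolutely continuous $x$ is a trajectory exactly when $\dot x(t_k)=v_k(x,s,w(s))$ for a.e. $s$, for some measurable $w(\cdot)$. By the method of steps, each measurable $w(\cdot)$ generates exactly one trajectory. We put $\nu[x]=\int_0^1L_{w(s)}\,ds$.

For discrete trajectories with $F=F(t)$ we use the same notation, with two changes. The number $s$ in $t_k$ is replaced by $\lfloor Ns\rfloor/N$, and $v_0$ is the difference quotient of $c$. The word $w(s)$ is then constant on each interval $[j/N,(j+1)/N)$.

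**Definition 3.1.** Trajectories $x_K$ *converge to* $\nu\in\mathcal M$ if $\nu[x_K]\to\nu$, if $x_K\to x^\nu$ uniformly, and if the distribution of $(t,\dot x_K(t),\dot x_K(t-\tau))$ under Lebesgue measure converges weakly to the distribution of $(t,V^\nu(t,\omega),V^\nu(t,\vartheta^{-1}\omega))$ under $\nu$.

**Theorem 3.2.** *Assume* (A1) *and* (A2). *For almost every $A\in C^0$, if $A$ satisfies* (A3) *and* (A4), *then the following hold.*

(i) *Every sequence of trajectories $x_K$, with $K\to\infty$, that is bounded in $W^{1,2}[0,1]$ has a subsequence converging to some $\nu\in\mathcal M_A$.*

(ii) *For every $\nu\in\mathcal M_A$ there are trajectories $x_K$, for all large $K$, that have uniformly bounded velocities and converge to $\nu$.*

*If $F$ depends only on $t$, the same is true for almost every $A\in C^r$, for each $0\le r\le\infty$. In that case it is also true for the discrete trajectories of* (1.6), *for any prescribed $N=N_K$ with $N_K/\log K\to\infty$.*

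Let $E_K(x,O,R)$ be the set of $s$ for which some $w$ satisfies $L_w\in O$ and $\max_k|v_k(x,s,w)|\le R$.

**Lemma 3.3.** *In each setting of Theorem 3.2, almost every $A$ has the following property. If $A$ satisfies* (A3) *and* (A4), *then for every sequence of functions $x_K$ bounded in $W^{1,2}$ with $x_K(0)=c(0)$:*

(a) *each $\nu\notin\mathcal M_A$ has a neighborhood $O$ with $|E_K(x_K,O,K)|\to0$;*

(b) *$|E_K(x_K,O,R_0+1)|\to1$ for each open set $O$ meeting $\mathcal M_A$.*

**Proof.** Let $\mathcal X_K$ be a finite $e^{-K^2}$-net, in the uniform norm, of the compact set $\{x:x(0)=c(0),\ \|\dot x\|_{L^2}\le K\}$. If $F=F(t)$, then (3.1) does not involve $x$, and we take a single function for $\mathcal X_K$. Put $P_K=K\,\#\mathcal X_K$.

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,1]$, and supported in $(-1,2)$. With independent $Z_{K,l}$ distributed as in Section 2, define

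$$W(t)=\sum_{K\ge1}\sigma_K\sum_{l=0}^{2KP_K-1}Z_{K,l}\,\phi(2KP_Kt-l).$$

The series converges uniformly in $t$ and in the $Z_{K,l}$, so $W$ has compact support in $C^0$. If $F=F(t)$, then $P_K=K$ and $\sum_K\sigma_KK^{2r}<\infty$ for all $r$, so $W$ has compact support in $C^\infty$. Fix $A^0$ and put $A=A^0+W$.

Fix $K$, and partition $[0,1)$ into the sets $\Delta_j=\{s:\lfloor2P_KKt_1\rfloor=j\}$, $0\le j<2P_K$. Each has measure at most $\pi_K$, where $\pi_K=1/(2P_K)$ in the continuous case and $\pi_K=1/(2K)+1/N_K$ in the discrete case.

Choose a parity, and condition on all the random matrices except the $Z_{K,l}$ with $l$ of that parity. If $j$ has that parity and $s\in\Delta_j$, then

$$A(t_k)=\bar A_k+\sigma_KZ_{K,\,2P_K(k-1)+j},\tag{3.3}$$

where $\bar A_k$ is fixed by the conditioning. Let $p_K(x,s,O,R)$ be the conditional probability that $s\in E_K(x,O,R)$. It is the probability of $E(O,R)$ in the model (2.2) with the data from (3.1) and (3.3).

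Different values of $j$ use different matrices. Hence the numbers $|\Delta_j\cap E_K(x,O,R)|$, for $j$ of the chosen parity, are conditionally independent. Applying Hoeffding's inequality to each parity gives

$$\mathbb P\Big(\Big|\,|E_K(x,O,R)|-\int_0^1p_K(x,s,O,R)\,ds\Big|>2\varepsilon\Big)\le4e^{-2\varepsilon^2/\pi_K}.$$

These bounds are summable over $K$ and $x\in\mathcal X_K$. By the Borel–Cantelli lemma, almost surely

$$\max_{x\in\mathcal X_K}\Big|\,|E_K(x,O,R)|-\int_0^1p_K(x,s,O,R)\,ds\Big|\to0\tag{3.4}$$

for every $O$ in a countable base of $\mathcal P$, every fixed $R\in\mathbb N$, and also $R=2K$.

Fix a realization for which (3.4), (A3) and (A4) hold. It suffices to treat subsequences along which $x_K$ converges uniformly. By (3.2), replacing $x_K$ by a nearest point $x_K'\in\mathcal X_K$ changes every $v_k$ by less than one.

For any sequence $s_K$, the data given by $x_K'$, $s_K$ and (3.3) satisfy (2.1), because $|\bar A_k-A(t_k)|\le\sigma_K$. Theorem 2.1 therefore determines the limit of $p_K(x'_K,s,O,R)$, uniformly in $s$. After shrinking $O$ to a basic open set, (3.4) gives (a) and (b). $\square$

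**Proof of Theorem 3.2.** Fix $A$ as in Lemma 3.3.

(i) Pass to a subsequence along which $x_K\to x$ uniformly, $\dot x_K\to\dot x$ weakly in $L^2$, and $\nu[x_K]\to\nu$. Since $\int_0^1\sum_k|v_k|^2ds\le CK$, we have $\max_k|v_k|\le K$ outside a set of $s$ of measure $O(1/K)$.

For $\eta>0$, cover the compact set $\{\operatorname{dist}(\cdot,\mathcal M_A)\ge\eta\}$ by finitely many neighborhoods from Lemma 3.3(a). It follows that $\operatorname{dist}(L_{w(s)},\mathcal M_A)\to0$ in measure. As $\mathcal M_A$ is convex and closed, $\nu\in\mathcal M_A$.

We claim that, for each $\eta>0$,

$$v_k-V\big(x(k/K),k/K,\vartheta^kw(s)\big)\to0\tag{3.5}$$

uniformly over $\eta K\le k\le(1-\eta)K$ and over those $s$ with $\max_k|v_k|\le K$. Take any sequence of such pairs $(k,s)$. By (2.3), a subsequence has $k/K\to t$, $\vartheta^kw(s)\to\omega$, and $v_{k+j}\to v_j^*$ for every $j\in\mathbb Z$, with $(v_j^*)$ bounded. This limit solves the recursion defining $V(x(t),t,\omega)$. Uniqueness of its bounded solution proves (3.5).

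Consequently, the distribution of $(t,\dot x_K(t),\dot x_K(t-\tau))$ converges to that of $(t,V(x(t),t,\omega),V(x(t),t,\vartheta^{-1}\omega))$ under $\nu$. The $L^2$ bound gives uniform integrability, so

$$\dot x(t)=\int V(x(t),t,\omega)\,d\nu_t(\omega)\quad\text{a.e.}$$

Now integrate the identity $V(x,t,\omega)-A(t)V(x,t,\vartheta^{-1}\omega)=g_{\omega_0}(x,x,t)$ against the invariant measure $\nu_t$. We obtain (1.5), so $x=x^\nu$.

(ii) Fix $R\ge R_0+1$ with $U\subset R\mathbb B$, a neighborhood $O$ of $\nu$, and $\eta>0$. We show that for every large $K$ some trajectory has $|\dot x|\le R+1$ and $L_{w(s)}\in O$ outside a set of measure $2\eta$. A diagonal choice then gives $\nu[x_K]\to\nu$, and (i) gives the rest of the convergence.

Let $X=\{x:x(0)=c(0),\ |\dot x|\le R+1\}$. Lemma 3.3(b) holds for all sequences, so $|E_K(x,O,R)|\ge1-\eta$ for all $x\in X$ when $K$ is large. On this set choose the first word that has the defining property. For the other $s$, use (A4) to keep every $v_k$ in $U$.

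We obtain a measurable $w^x(\cdot)$ such that $|v_k(x,s,w^x(s))|\le R$ for all $k$ and $s$, and $L_{w^x(s)}\in O$ outside a set of measure $\eta$. If $F=F(t)$, this is already the required trajectory, in both the continuous and the discrete case.

In general, the trajectory generated by $w^x$ differs from $x$. We correct this by a fixed point followed by purification, as in nonatomic games [12]. Keep $K$ fixed. Cover $X$ by finitely many open balls of radius $C_1^{-K}$ with centers $x^j\in X$, and take a subordinate continuous partition of unity $\alpha_j$. Define $v^j[x](t_k)=v_k(x,s,w^{x^j}(s))$ and

$$\Psi(x)(t)=c(0)+\int_0^t\sum_j\alpha_j(x)\,v^j[x](t')\,dt'.$$

By (3.2), $\Psi$ maps the compact convex set $X$ continuously into itself. Let $\bar x$ be a fixed point, and retain only the indices with $\alpha_j(\bar x)>0$.

Choose partitions $(B_j^a)_j$ of $[0,1)$, $a\in\mathbb N$, whose indicators converge weak* to the constants $\alpha_j(\bar x)$. Let $\xi^a$ be the trajectory that uses $w^{x^j}(s)$ for $s\in B_j^a$. Since $K$ is fixed and $F$ is bounded, the $\xi^a$ are uniformly Lipschitz. By (3.2), each of their uniform limit points solves

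$$\dot\xi=\sum_j\alpha_j(\bar x)\,v^j[\xi],\qquad \xi(0)=c(0).$$

By (3.2) and Gronwall's inequality, $\bar x$ is the only solution, so $\xi^a\to\bar x$.

For large $a$ we therefore have $\|\xi^a-x^j\|_\infty<C_1^{-K}$ for every retained $j$. This gives $|\dot\xi^a|\le R+1$. The measure of the set where the word of $\xi^a$ has $L_w\notin O$ converges to a convex combination of numbers not exceeding $\eta$. Thus $\xi^a$ is the required trajectory for large $a$. $\square$

## 4. Convergence of optimal solutions

For the cost we impose one more hypothesis. No convexity is required.

- **(A5)** $\varphi$ is continuous and bounded below. The function $f$ is continuous, and $f(x,y,z,z',t)\ge\alpha|z|^2-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$.

The limit problem $(P_0)$ is to minimize

$$J_0[\nu]=\varphi(x^\nu(1))+\int f\big(x^\nu(t),x^\nu(t),V^\nu(t,\omega),V^\nu(t,\vartheta^{-1}\omega),t\big)\,d\nu(t,\omega)$$

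over $\nu\in\mathcal M_A$ with $x^\nu(1)\in\Omega$.

**Theorem 4.1.** *Assume* (A1)–(A5). *Let $A$ satisfy the conclusions of Theorem 3.2, and let $(P_0)$ be feasible. Then $(P_0)$ has a solution, and there are $\bar\eta_K\to0$ such that, whenever $\bar\eta_K\le\eta_K\to0$,*

$$\inf(P_K)\to\min(P_0).$$

*Every feasible sequence with $J_K[x_K]-\inf(P_K)\to0$ has a subsequence converging to a solution of $(P_0)$. In the discrete setting of Theorem 3.2, the same holds for minimization over discrete trajectories.*

**Proof.** If $\nu^j\to\nu$ in $\mathcal M$, the coefficients $\nu^j_t\{\omega_0=i\}$ in (1.5) converge weak*. Hence $x^{\nu^j}\to x^\nu$ uniformly. So $J_0$ is continuous and the feasible set is compact, and a minimizer $\bar\nu$ exists.

Take $\bar x_K$ converging to $\bar\nu$ from Theorem 3.2(ii), and put $\bar\eta_K=|\bar x_K(1)-x^{\bar\nu}(1)|$. These trajectories are feasible and have uniformly bounded velocities. Thus $J_K[\bar x_K]\to J_0[\bar\nu]$, and $\limsup\inf(P_K)\le\min(P_0)$.

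By (A5), a feasible sequence with bounded costs is bounded in $W^{1,2}$. Each of its subsequences has a further subsequence converging to some $\nu\in\mathcal M_A$, and $x^\nu(1)\in\Omega$. Since $f$ is continuous and bounded below, $J_0[\nu]\le\liminf J_K[x_K]$ along that subsequence. Applying this to almost minimizing sequences proves both assertions. $\square$

When the data do not depend on the state, the multiplier of (1.3) acts as a temperature that can only decrease with time. Compare the monotone multiplier in [8, Proposition 1.1].

**Corollary 4.2.** *In Theorem 4.1, let $F=F(t)$, $f=f(z,z',t)$, $\varphi=0$ and $\Omega=\mathbb R^n$. Put $\psi_t(\omega)=f(V(t,\omega),V(t,\vartheta^{-1}\omega),t)$. Then*

$$\lim_{K\to\infty}\inf(P_K)=\sup_T\int_0^1\Big(T(t)\Lambda(t)+\min_\mu\Big[\int\psi_t\,d\mu-T(t)\mathcal H(\mu)\Big]\Big)dt,$$

*where $T$ ranges over nonnegative nonincreasing step functions and $\mu$ over invariant measures.*

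**Proof.** Put $\mathcal L(\nu,T)=J_0[\nu]+\int_0^1T(t)\big(\Lambda(t)-\mathcal H(\nu_t)\big)dt$. The functions $T$ are the nonnegative combinations of the indicators $1_{[0,t]}$. Hence $\sup_T\mathcal L$ equals $J_0$ on $\mathcal M_A$ and $+\infty$ on $\mathcal M\setminus\mathcal M_A$.

The function $\mathcal L$ is affine in each variable and lower semicontinuous on the compact convex set $\mathcal M$. Fan's minimax theorem [5] therefore allows us to exchange the minimum and the supremum. For fixed $T$, the minimum over $\mathcal M$ can be taken under the integral, because $\psi$ is uniformly continuous and piecewise constant $\nu_t$ are allowed. $\square$

**Example 4.3 (the limit is not a differential inclusion).** Let $n=1$, $F=\{-1,1\}$, $1<A(t)<2$ and $0<|\dot c(0)|\le1$. Then (A4) holds with $U=(-\rho,\rho)$, where $1<\rho<1/(\max A-1)$. Put $H(p)=-p\log p-(1-p)\log(1-p)$.

Bernoulli measures maximize entropy for given letter frequencies. Hence, for almost every such $A\in C^\infty$, the uniform limits of $W^{1,2}$-bounded trajectories are exactly the Lipschitz functions with $x(0)=c(0)$, $|(A-1)\dot x|\le1$, and

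$$\int_0^tH\Big(\frac{1+(A(s)-1)\dot x(s)}2\Big)ds\ \ge\ \int_0^t\log A(s)\,ds\qquad\text{for all }t.\tag{4.1}$$

Let $b(t)>0$ be the speed at which the two integrands in (4.1) are equal. Let $x_1$ move out and back at speed $b$, return to $c(0)$ at $t=1/2$, and then rest. Let $x_2$ rest until $t=1/2$, move briefly at the extreme speed $1/(A-1)$, and then rest.

Both functions satisfy (4.1), and $x_1(1/2)=x_2(1/2)$. The function that follows $x_1$ until $t=1/2$ and $x_2$ afterward violates (4.1). The solution set of an inclusion $\dot x\in\tilde F(x,t)$ is always closed under such splicing, so no such inclusion describes the limit.

**Example 4.4 (exceptional coefficients exist).** Let $A\equiv2$, $F=\{-1,0,1\}$, $c(t)=t/3$, $f=z^2$, $\varphi=0$ and $\Omega=\mathbb R$. Conditions (A1)–(A5) hold with $U=(-3/4,3/4)$. Every velocity lies in $\pm\frac13+\mathbb Z$, so $\inf(P_K)\ge1/9$.

Now let $(v_k)_{k\in\mathbb Z}$ be the stationary orbit process of the doubling map on $[-\frac12,\frac12)$ with Lebesgue measure. The digits $v_k-2v_{k-1}\in F$ determine this process, so their entropy is $\log2$. Their law is admissible in $(P_0)$ and has cost $1/12<1/9$. Thus the words "almost every" cannot be removed from Theorem 3.2.

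The proofs do not identify the individual exceptional coefficients. They also leave open the case of smooth $A$ with state-dependent $F$, since Lemma 3.3 then uses perturbations that are only continuous.
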